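# Blind Separation of Locally Dominant Sources in Strong Gaussian Noise of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the blind separation of $N$ non-negative sources from $L$ samples of $N$ invertible mixtures. The sources are deterministic and may depend on each other in any way. The noise is Gaussian with an unknown covariance matrix, and its level $\sigma\ge1$ may far exceed the peak source amplitude. We assume that the total intensity of each sample is at most one, that each source has mean at most $m$, and that each source is within a small $\eta$ of full intensity on a fraction $\delta m$ of the samples, where $\delta\in(0,1)$ is fixed. Once $L$ exceeds a polynomial in $N\sigma/m$, whose degree depends only on $\delta$, a polynomial-time algorithm recovers the mixing matrix with crosstalk of order
$$\eta+\left(\frac{\log(\sigma\log L)}{\log L}\right)^2 .$$
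For $m\le1/N$, no estimator has a better order, even if the noise is white with known variance. In this regime, the optimal rate is therefore unaffected by the number of sources, by ignorance of the noise covariance, and by the restriction to polynomial time.

**Index Terms:** Blind separation, Non-negative sources, Local dominance, Unknown noise covariance, Tensor scaling, Minimax rate

## I. INTRODUCTION

Chan, Ma, Chi and Wang [1] showed that non-negative sources can be separated without statistical independence. Their framework, convex analysis of mixtures of non-negative sources (CAMNS), assumes *local dominance*: every source is the only active one at some sample. The sources are then found by linear programs with random objectives. This theory concerns noiseless data, and noise and inexact dominance were examined in [1] by simulation.

One line of later work proves robustness for methods that locate or average the dominated samples. The guarantees in [2], [3] require each sample to be perturbed by a small fraction of the width of the data simplex. Subset smoothing [4] uses many nearly pure samples and tolerates any noise of small spectral norm, but its error bound is proportional to the noise level. The analysis of pseudo-point denoising [5] assumes, in our notation, that $\sigma\sqrt{\log L}\to0$. These methods are fast, but their guarantees do not give consistency at a fixed noise level.

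A second line of work restricts the source distribution. Independent sources can be separated in polynomial time in Gaussian noise of any strength and unknown covariance [6], [7], because higher cumulants ignore such noise. Bounds are also known for noisy samples of the uniform distribution on a simplex [8].

We show that a quantitative form of local dominance can replace independence in this role. Under the assumptions in the abstract, stated fully in Section II, crosstalk $\epsilon\in[C\eta,1/2]$ is attained in time polynomial in $L$ as soon as
$$L\ge\max\big\{(2N\sigma/m)^{C},\ (\sigma/\epsilon)^{C/\sqrt\epsilon}\big\},\qquad C=C(\delta).$$
In particular, the exponent of $N$ does not depend on the accuracy. We need no spare sensors, repeated measurements, independence between sensor noises, or bound on the condition number of the mixing matrix.

The closest statistical result is that of Carpentier, Delattre, Roquain and Verzelen [9]. They estimate the smallest of many scalar Gaussian means when it is attained repeatedly. Our use of Chebyshev polynomials at an endpoint, and of moment matching for the lower bound, follows their approach. Isolated atoms of a Gaussian mixing measure are studied in [10], whereas our dominated samples need not be isolated. Fitting moments with an unknown scalar variance goes back to [11], [12]. We also use norm minimization over a group orbit [13], [14] and random tensor contractions [15], [16].

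Two steps are new. First, the data cannot be usefully whitened, because the signal covariance is hidden by the noise. We prove that scaling one cumulant tensor recovers the geometry of the sources within a constant factor in *every* direction. Second, we construct a polynomial weight that concentrates on the dominated samples and cancels the unknown noise correlations.

Section II states the problem and Section III collects tools. Section IV gives a coarse separation, which Section V refines. Section VI gives the lower bound.

## II. PROBLEM STATEMENT AND ASSUMPTIONS

We use the following notation.

| Symbol | Meaning |
|---|---|
| $e_i$ | $i$th unit vector |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\Vert\cdot\Vert_1$ | $\ell_1$ norm, or largest column $\ell_1$ norm of a matrix |
| $\preceq$ | Positive semidefinite order |
| $\langle\cdot\rangle$ | Average over the observed samples |
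| $g$ | Standard normal variable, independent of everything else |

The observations are
$$x[n]=As[n]+w[n]\in\mathbb R^N,\qquad n=1,\dots,L, \tag{1}$$
where $N\ge2$ and the $s[n]$ are deterministic. The parameters $\delta\in(0,1)$, $m\in(0,1]$, $\eta\ge0$ and $\sigma\ge1$ are known.

- **(A1)** $s_j[n]\ge0$ and $\sum_js_j[n]\le1$.
- **(A2)** For each $i$, $\langle s_i\rangle\le m$, and $s_i[n]\ge1-\eta$ for at least $\delta mL$ indices $n$.
- **(A3)** The unknown matrix $A\in\mathbb R^{N\times N}$ is invertible. Its entries may have either sign.
- **(A4)** The $w[n]$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ unknown and $\Gamma:=A^{-1}\Sigma A^{-T}\preceq\sigma^2I$.

Assumption (A1) describes, for example, tissue fractions in a voxel or material abundances in a pixel. Assumption (A2) is stronger than the local dominance of [1]: the dominated samples must have nearly full intensity and carry a fixed share of each source, and the source means must be comparable. A typical case is $m\asymp1/N$. For samples of total intensity one, $\eta$ corresponds to the value $(1-\eta)/\eta$ of the local dominance proximity factor in [1].

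We measure an estimate by its *crosstalk*
$$\operatorname{err}(\hat A,A)=\min_{\Pi}\|A^{-1}\hat A\Pi-I\|_1,$$
where $\Pi$ ranges over permutation matrices. If the crosstalk is $\epsilon\le1/2$, then $\|(\hat A\Pi)^{-1}As[n]-s[n]\|_1\le2\epsilon$ for every $n$. As with any linear separator, the additive noise remains in the outputs. Put
$$B=\frac{2N\sigma}{m},\qquad \rho=\left(\frac{\log(\sigma\log L)}{\log L}\right)^2 .$$

Throughout, $c,C>0$ depend only on $\delta$ and may change between occurrences. We assume $L\ge B^C$ for a sufficiently large $C$, and $\eta\le c$ for a sufficiently small $c$. Running times count arithmetic operations, with eigendecompositions and linear or convex quadratic programs solved by standard polynomial-time methods.

The algorithm commutes with invertible linear maps of the data, apart from the orientation of one search grid, which plays no role. **We therefore analyze it with $A=I$.** Under $\mathbb E$ and $\mathbb P$, the vector $s$ is a uniformly chosen source sample and $w\sim\mathcal N(0,\Gamma)$ is independent of it. The event $\mathcal D_i=\{s_i\ge1-\eta\}$ has probability at least $\delta m$.

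## III. SOME BASIC FACTS ON CUMULANTS AND POLYNOMIALS

### A. Moments and Cumulants

Let $M_j=\mathbb E s^{\otimes j}$ and $R=M_2$. Let $k$ be the least even integer with $k\ge1+16/\delta^2$.

**Lemma 1.** *We have $N\delta m\le1$ and $(\delta^2/16)mI\preceq R\preceq mI$. For every $u\in\mathbb R^N$,*
$$\mathbb E\Big[(u^Ts)\sum_iu_is_i^{k-1}\Big]\ge\frac{\delta m}{4}\|u\|^2. \tag{2}$$

The proof is in Appendix A.

Cumulants of order at least three are unchanged by independent Gaussian noise. For even $j\ge4$, the $j$th cumulant tensor of $s+w$ multiplied by a random sign is therefore
$$K_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{S\in\pi}M_{|S|}, \tag{3}$$
where $\pi$ ranges over partitions of $\{1,\dots,j\}$ into blocks of even size.

An entry of $\langle x^{\otimes j}\rangle$ has variance $O_j(\sigma^{2j}/L)$. By Chebyshev's inequality, with probability $1-O(L^{-1/4})$ all empirical moments and cumulants up to any order fixed by $\delta$ have entrywise error at most $L^{-1/5}$. Section IV works on this event, and $\hat K_j$ denotes the estimate of $K_j$.

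### B. Polynomials

Let $T_n$ be the Chebyshev polynomial of degree $n$. It is increasing on $[1,\infty)$, and $T_n(1+h)\ge1+n^2h$ for $h\ge0$. If a polynomial of degree $n$ is bounded by one on an interval of length two, then its derivative is bounded by $n^2$ there (Markov's inequality). At distance $h$ from the interval, its modulus is at most $T_n(1+h)\le e^{n\sqrt{2h}}$. See [17].

Suppose that $Z\in[\vartheta-2,\vartheta]$, $\mathbb EZ^2\le2m$, and $Y=Z+\sqrt\tau g$ with $0\le\tau\le6m$. If $p$ has degree $n$ and $n^2\sqrt\tau\le C$, then
$$\mathbb E\big[(1+|g|)Y^2|p(Y)|\big]\le C'm\max_{[\vartheta-2,\vartheta]}|p|. \tag{4}$$
Indeed, $Y^2\le2Z^2+2\tau g^2$, and the growth factor of $p$ is at most $e^{\sqrt{2C|g|}}$.

For real $\tau$, let $G_\tau=\exp(\frac\tau2\frac{d^2}{dz^2})$ act on polynomials. These operators form a group, and $G_\tau p(z)=\mathbb Ep(z+\sqrt\tau g)$, with $\sqrt\tau$ imaginary if $\tau<0$. For $t=u^Ts$, $y=u^T(s+w)$ and $\gamma=u^T\Gamma u$, Gaussian integration by parts gives
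$$\mathbb Ep(y)=\mathbb E\,G_\gamma p(t),\qquad \mathbb E[(s+w)p(y)]=\mathbb E[s\,G_\gamma p(t)]+\Gamma u\,\mathbb Ep'(y). \tag{5}$$

## IV. COARSE SEPARATION BY CUMULANT SCALING

We call a linear functional $u$ a *selector* for source $i$ if
$$\|u\|\le1,\qquad u_i\ge c_0,\qquad |u_j|\le u_i/2\quad(j\ne i),$$
where $c_0=c_0(\delta)>0$. This section finds one selector for each source. The main case is $m\le m_0$, for a small constant $m_0(\delta)$ fixed in the proofs. Otherwise $N$ is bounded, by Lemma 1.

### A. A Substitute for Whitening

Let $\mathcal T=\hat K_k/m$, and write $\mathcal T[u]$ for its contraction with $u$ in one index. For $H\succ0$ and a tensor $\mathcal Z$ of order $j$, put $\|\mathcal Z\|_H^2=\mathcal Z\cdot H^{\otimes j}\mathcal Z$. We minimize
$$f(H)=\tfrac1k\|\mathcal T\|_H^2-\log\det H .$$
Define the symmetric matrix $\Phi(H)$ by $u^T\Phi(H)u=\|\mathcal T[u]\|_H^2$, so that $\nabla f=\Phi(H)-H^{-1}$. With
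$$X=H^{1/2}\Phi(H)H^{1/2}-I,\qquad \xi(H)=\|X\|_F,$$
the descent step is
$$H\leftarrow H^{1/2}\exp\Big(-\frac{X}{6kN\max(1,\xi(H))}\Big)H^{1/2}. \tag{6}$$

**Lemma 2.** *There is a constant $C_1\ge2$ with the following property for $m\le m_0$. Start (6) at $H_0=m\langle xx^T\rangle^{-1}$ and stop when $\xi(H)<(96kN^{3/2}\log C_1)^{-1}$. The iteration stops within $CN^5\log B$ steps, and its output satisfies*
$$C_1^{-1}I\preceq H\preceq C_1I .$$

The proof is in Appendix B. It uses the non-negativity of the sources to bound the extreme eigenvalues of every nearly stationary point.

### B. Random Contractions

Divide $H$ by $C_1$, so that $C_2^{-1}I\preceq H\preceq I$ with $C_2=C_1^2$. As in CAMNS, we now probe the data in random directions. For a large even constant $l$, contract $\hat K_{l+2}$ with $l$ copies of a Gaussian vector whose covariance is proportional to $H$. With inverse polynomial probability, the resulting matrix is close to a multiple of $e_ie_i^T$. Conversely, a contraction that is nearly of rank one must point along a source.

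**Lemma 3.** *If $m\le m_0$, this procedure yields one selector for each source in time polynomial in $L$, with probability at least $1-1/L$.*

Appendix C specifies the procedure and proves the lemma.

### C. Boundedly Many Sources

**Lemma 4.** *If $m>m_0$, one selector for each source can be computed from the empirical moments in time $B^C$.*

The proof, in Appendix D, uses a search over boundedly many parameters.

## V. REFINEMENT TO THE OPTIMAL RATE

Fix a selector $u$ for source $i$ that is independent of the noise. Put $\theta=u_i$, $t=u^Ts$, $y[n]=u^Tx[n]$ and $\gamma=u^T\Gamma u\le\sigma^2$. By (A1),
$$\tfrac\theta2(1-s_i)\le\theta-t\le\tfrac{3\theta}2(1-s_i).$$
Hence
$$t\in[-\tfrac12,\theta],\qquad \mathbb Et^2\le m,\qquad \|s-e_i\|_1\le\tfrac4{c_0}(\theta-t),\qquad \theta-t\le\tfrac32\eta\ \text{ on }\mathcal D_i. \tag{7}$$
Set
$$k_*=\Big\lfloor\frac{\log L}{200\log(\sigma\log L)}\Big\rfloor,\qquad d=\Big\lfloor\min\Big\{\frac{k_*-2}4,\ \frac1{\sqrt{3\eta}}\Big\}\Big\rfloor .$$
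Our standing assumptions make $d$ larger than any prescribed constant, and $d^{-2}\le C(\eta+\rho)$.

### A. Estimating the Endpoint and the Noise Variance

Call a pair $(Z',\theta')$ *admissible* if $\theta'\in[c_0,1]$ and the random variable $Z'$ satisfies
$$Z'\in[-1,\theta'],\qquad\mathbb EZ'^2\le2m,\qquad\mathbb P(Z'\ge\theta'-d^{-2})\ge\delta m .$$
We seek an admissible pair and a number $\gamma'\in[0,\sigma^2]$ such that
$$\big|\mathbb E(Z'+\sqrt{\gamma'}g)^j-\langle y^j\rangle\big|\le2L^{-1/3},\qquad j\le k_*. \tag{8}$$
Restrict $\theta'$, $\gamma'$ and the values of $Z'$ to grids of mesh $1/L$. For each $(\theta',\gamma')$, the problem is then a linear program in the law of $Z'$.

**Lemma 5.** *With probability $1-O(L^{-1/4}/N)$, a solution exists, and every solution satisfies*
$$|\gamma'-\gamma|\le\Delta:=\min(3m,\,C_3d^{-4}),\qquad|\theta'-\theta|\le C_3d^{-2}.$$

The proof is in Appendix E. Set $\hat\gamma=\max(0,\gamma'-\Delta)$ and $\hat\theta=\theta'+C_3d^{-2}$, so that $\hat\gamma\le\gamma$ and $\hat\theta\ge\theta$.

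### B. A Weight That Cancels the Noise Correlations

We estimate column $i$ by a weighted average of the observations. By (5), the unknown vector $\Gamma u$ drops out if the derivative of the weight has mean zero. We arrange this by subtracting two increasing polynomials that concentrate at $\hat\theta$ on different scales. Define
$$q_n(r)=\frac{1-T_n(1-r)}{n^2r},\qquad\psi_n(z)=\int_0^z\zeta^2q_n(\hat\theta-\zeta)^2\,d\zeta,\qquad p_n=G_{-\hat\gamma}\psi_n .$$
Take $a=\lfloor c_1d\rfloor$ and $b=\lfloor c_2a\rfloor$ for small constants $c_1,c_2$, and put
$$\chi=\frac{\langle p_b'(y)\rangle}{\langle p_a'(y)\rangle},\qquad p=p_b-\chi p_a,\qquad \hat v_i=\frac{\langle x\,p(y)\rangle}{\langle p(y)\rangle}. \tag{9}$$

**Lemma 6.** *With probability $1-O(L^{-1/4}/N)$, we have $\|\hat v_i-e_i\|_1\le Cd^{-2}$.*

The proof is in Appendix F. Table I collects the steps.

**TABLE I. The separation method.**

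| Step | Operation |
|---|---|
| 1 | Split the samples at random into two halves. |
| 2 | Compute $N$ selectors from the first half, by Lemmas 2 and 3 or by Lemma 4. |
| 3 | For each selector, solve (8) on the second half. |
| 4 | Compute (9) on the second half and output $\hat A=[\hat v_1,\dots,\hat v_N]$. |

**Theorem 1 (Separation under unknown noise covariance).** *For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds. Under (A1)–(A4), if $\eta\le c$ and $L\ge(2N\sigma/m)^C$, the method of Table I runs in time polynomial in $L$, and with probability at least $1-L^{-1/5}$,*
$$\operatorname{err}(\hat A,A)\le C(\eta+\rho).$$

*Proof:* In each half, every source has mean at most $3m$. By Chebyshev's inequality for sampling without replacement, every $\mathcal D_i$ occupies a fraction at least $\delta m/2$ of each half, except with probability $O(N/(\delta mL))$. Both halves then satisfy (A2) with parameters $(\delta/6,3m)$, which we use in the lemmas. Their proofs are unaffected by allowing $m\le3$ and between $L/3$ and $L$ samples.

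Given the split, the selectors are independent of the noise in the second half. Apply Lemma 6 to each selector and take a union bound. Every step has polynomial cost. ∎

## VI. A MATCHING LOWER BOUND

**Theorem 2 (Optimality).** *For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $m\le1/N$, $\eta\le c$ and $L\ge(2N\sigma/m)^C$. For every estimator $\hat A$, there is an instance satisfying (A1)–(A4) with $\Sigma=\sigma^2I/4$ on which*
$$\operatorname{err}(\hat A,A)\ge c(\eta+\rho)$$
*with probability at least $1/3$.*

The proof is in Appendix G. Since $\Sigma$ is fixed, the bound also applies to estimators that know it.

## VII. CONCLUSION

Under (A1)–(A4), local dominance gives dependent sources the immunity to unknown Gaussian noise that independent sources are known to have. For $m\le1/N$, small $\eta$ and polynomially many samples, the minimax crosstalk has order $\eta+\rho$, and it is attained in polynomial time.

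The method is not offered as a practical one. Its exponents depend on $\delta$, and the constants in Lemma 4 come from compactness. Dominated samples of arbitrary intensity, and a share $\delta$ that vanishes with $N$, are not covered.

## APPENDIX

We repeatedly use the Schur test: the spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum.

### A. Proof of Lemma 1

The events $\mathcal D_i$ are disjoint, so $N\delta m\le1$. The row sums of $R$ are at most $m$, so $R\preceq mI$.

Let $D_{ji}=\mathbb E s_js_i^{k-1}$. If $\eta\le1/(2k)$, then $D_{ii}\ge\delta m/2$. The off-diagonal part of $D$ has row sums at most $m$. Its column sums are at most $\mathbb E(1-s_i)s_i^{k-1}\le m/(k-1)$. Its norm is therefore at most $\delta m/4$, which proves (2).

The Schur test also gives $\mathbb E(\sum_iu_is_i^{k-1})^2\le m\|u\|^2$. Applying Cauchy–Schwarz to (2) yields the lower bound on $R$. ∎

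### B. Proof of Lemma 2

*Step 1: the cumulant is close to the moment.* For $j\ge2$, the Schur test gives $\|M_j[u]\|_F\le m\|u\|$. The entries of $M_j$ lie in $[0,m]$ and sum to at most one, so $\|M_j\|_F\le\sqrt m$. By (3), $\|(K_k-M_k)[u]\|_F\le Cm^{3/2}\|u\|$. For any prescribed constant $\epsilon_0>0$, a small $m_0$ and a large $L$ thus ensure
$$\|\mathcal T[u]-M_k[u]/m\|_F\le\epsilon_0\|u\|\quad\text{for all }u. \tag{10}$$

*Step 2: a self-improving bound.* Write $P=H^{-1}$ and $\Phi=\Phi(H)$. We claim that, for suitable $C_1$ and $\epsilon_0$,
$$H\preceq2C_1I,\quad\Phi\preceq2P,\quad P\preceq2\Phi+I\quad\Longrightarrow\quad C_1^{-1}I\preceq H\preceq C_1I. \tag{11}$$
Let $\lambda=\max(1,\|H\|)$, and suppose that $\epsilon_0\lambda^{k/2}\le\delta/8$. The constants derived below do not depend on $\lambda$ or $\epsilon_0$. We may therefore choose $C_1$ from them first and $\epsilon_0$ afterwards.

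Take $u$ with $u^TPu\le1$, and put $t=u^Ts$. Then $\|u\|^2\le\lambda$ and $|\mathcal T\cdot u^{\otimes k}|\le\|\mathcal T[u]\|_H\le\sqrt2$. By (10), $\mathbb Et^k\le2m$.

If $|u_i|=\|u\|_\infty$, then $|t|\ge\|u\|_\infty/2$ on $\mathcal D_i$. Hence $\|u\|_\infty\le C$. Maximizing over $u$ gives $H_{jj}\le C$, and so $s^THs\le C$ for every sample.

Since $\mathbb Et^2\le m\lambda$, Hölder's inequality gives
$$\mathbb E|t|^{k-1}\le(2m)^{\frac{k-3}{k-2}}(m\lambda)^{\frac1{k-2}}\le2m\sqrt\lambda. \tag{12}$$
Let $s'$ be an independent copy of $s$. The counterpart of $\Phi$ for the tensor $M_k/m$ is
$$\Phi_0=m^{-2}\,\mathbb E\big[ss'^T(s^THs')^{k-1}\big].$$
Its diagonal entries are at most $C$. Its $j$th absolute row sum is at most $m^{-2}\mathbb E[s_j|s^THs'|^{k-1}]$. Conditioning on $s$ and applying (12) to a constant multiple of $Hs$ bounds this by $C\sqrt\lambda$. By (10), $\Phi\preceq2\Phi_0+I$. Therefore
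$$P_{jj}\le C,\qquad\|P\|\le C\sqrt\lambda. \tag{13}$$

Now let $u$ be a top unit eigenvector of $H$, and put $\mathcal Z=\sum_iu_ie_i^{\otimes(k-1)}$. By (2) and (10), $\mathcal T[u]\cdot\mathcal Z\ge\delta/8$. Entrywise multiplication by a positive semidefinite matrix increases the spectral norm by a factor at most its largest diagonal entry. Thus (13) gives
$$\|\mathcal Z\|_P^2=\sum_{i,j}u_iu_jP_{ij}^{k-1}\le C\sqrt\lambda .$$
By Cauchy–Schwarz,
$$(\delta/8)^2\le(u^T\Phi u)\,\|\mathcal Z\|_P^2\le C\sqrt\lambda/\|H\| .$$
Hence $\lambda\le C$, and then $\|P\|\le C$ by (13). This proves (11).

*Step 3: a stationary point exists.* The function $f$ attains its minimum on $\{0\prec H\preceq2C_1I\}$, say at $H_*$. The optimality conditions say that $P-\Phi$ is positive semidefinite and supported on the eigenspace of $H_*$ for the eigenvalue $2C_1$. Since also $P-\Phi\preceq P$, we have $0\preceq P-\Phi\preceq I$. By (11), $H_*$ is interior, and so $\xi(H_*)=0$.

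*Step 4: convergence.* Consider a curve $H(r)=H^{1/2}e^{rV}H^{1/2}$, with $V$ symmetric and $\|V\|_F=1$. Along it, $\log\det$ is affine, and $\|\mathcal T\|^2_{H(r)}$ is a non-negative combination of exponentials $e^{\alpha r}$ with $|\alpha|\le k$. Thus $f$ is convex along the curve, with slope $\operatorname{tr}(XV)$ at zero. Any two positive definite matrices are joined by such a curve, so $H_*$ is a global minimizer.

For $0\le r\le1/k$, the second derivative of $f$ along the curve is at most
$$ek\|\mathcal T\|_H^2=ek(N+\operatorname{tr}X)\le2ekN\max(1,\xi).$$
It follows that (6) lowers $f$ by at least $\xi\min(1,\xi)/(12kN)$.

In particular, $f(H)\le f(H_*)+1/(48kN)$ implies $\xi(H)\le1/2$, which gives the last two hypotheses of (11). Follow any such curve from $H_*$. By (11) and continuity, it remains between $C_1^{-1}I$ and $C_1I$ until $f$ has increased by $1/(48kN)$. It can remain between these matrices only for $r\le2\sqrt N\log C_1$. By convexity, at every later point the slope, and hence $\xi$, is at least $(96kN^{3/2}\log C_1)^{-1}$. This justifies the stopping rule.

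Finally, Lemma 1 gives $(cm/\sigma^2)I\preceq H_0\preceq CI$, and (10) gives $\|\mathcal T\|_F^2\le4N$. Thus $f(H_0)-f(H_*)\le CN\log B$. Each step before stopping lowers $f$ by at least $c/N^4$. ∎

### C. Proof of Lemma 3

Choose constants in this order: a small $\epsilon$, an even $l\ge24/\epsilon$, a small $\beta$, and finally $m_0$ and the bound on $\eta$. In this proof, unsubscripted $c,C$ do not depend on these choices. Let $P=H^{-1}$.

Draw $\lceil4(8N)^{C_2/\beta^2}\log L\rceil$ independent vectors
$$u\sim\mathcal N\Big(0,\frac{\beta^2H}{2\log(8N)}\Big).$$
Discard those with $m\,u^TPu>9\beta^2/\delta$. For each remaining vector, form $W=\hat K_{l+2}[u^{\otimes l}]/m$. Accept it if the top eigenvalue $\mu$ of $H^{1/2}WH^{1/2}$ lies in $[\delta/(4C_2),2]$ and all other eigenvalues lie in $[-\epsilon,\epsilon]$. In that case, record $v=H^{-1/2}z$, where $z$ is the top unit eigenvector.

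*Comparison with moments.* Put $t=u^Ts$, $U=\|u\|_\infty$ and $W_0=\mathbb E[t^lss^T]/m$. A retained vector has $\mathbb Et^2\le9\beta^2/\delta$. By Lemma 1,
$$\|\mathbb Et^jss^T\|\le mU^j\quad(j\ge0),\qquad\|\mathbb Et^js\|\le(m\,\mathbb Et^2)^{1/2}U^{j-1}\quad(j\ge1).$$
Thus each partition in (3) with at least two blocks contributes $O_l(mU^{l-2}\mathbb Et^2)$ to the contraction. For small $\beta$ and large $L$,
$$\|W-W_0\|\le\tfrac\epsilon3\max(1,U^l). \tag{14}$$

*Every source is found.* The symmetric set $\{\|u\|_\infty\le\beta,\ u^TPu\le4N\beta^2\}$ has probability at least $1/2$. By symmetry and the formula for the Gaussian density, its translate by $e_i$ has probability at least $\frac12(8N)^{-C_2/\beta^2}$. With probability at least $1-1/L$, each of the $N$ translates contains a draw.

Such a draw is retained, because $m\,u^TPu\le2C_2m+8\beta^2/\delta$. It also satisfies $U^l\le2$ and $|t^l-s_i^l|\le2l\beta\le\epsilon/6$. We have $\|ss^T-e_ie_i^T\|\le4(1-s_i)$ and $\mathbb Es_i^l(1-s_i)\le m/l$. Together with (14), these give
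$$\|W-\omega e_ie_i^T\|\le\epsilon,\qquad\omega=\mathbb Es_i^l/m\in[\delta/2,1].$$
The draw is accepted, and the recorded direction is within $C\epsilon$ of that of $\pm e_i$.

*Every recorded vector is near a source.* For an accepted draw, choose $i$ with $|u_i|=U$ and put $\bar s=\mathbb E[s\mid\mathcal D_i]$. If $\eta\le1/(4l)$, then
$$\tfrac\delta2U^l\,\bar s\bar s^T\preceq W_0\preceq U^lI .$$
Acceptance gives $c\le\|W\|\le C$, so (14) implies $c\le U^l\le C$. Hence $\|W_0-\mu vv^T\|\le C\epsilon$. Testing on unit vectors orthogonal to $v$ shows that $\bar s$ is within $C\sqrt\epsilon$ of the line through $v$. Since $\|\bar s-e_i\|\le2\eta$ and $v^THv=1$, for one choice of sign
$$\|v\mp\alpha_ie_i\|\le C_4\sqrt\epsilon,\qquad\alpha_i=H_{ii}^{-1/2}\in[1,\sqrt{C_2}],$$
with $C_4$ independent of $\epsilon$. Up to sign, the recorded vectors therefore form $N$ separated clusters in the norm $\|\cdot\|_H$. Choose representatives $v_1,\dots,v_N$.

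*Selectors.* For each $i$, find a new vector $u$ with
$$u^TPu\le2C_2,\qquad|u^Tv_j-\mathbf 1_{\{j=i\}}|\le2C_4\sqrt\epsilon\quad\text{for all }j.$$
This convex problem is strictly feasible at $\pm e_i/\alpha_i$. Any solution has $\|u\|\le\sqrt{2C_2}$, $|u_i|\ge c$ and $|u_j|\le C\sqrt\epsilon$ for $j\neq i$.

It remains to fix the sign. If $u_i>0$, then $t=u^Ts\ge-C\sqrt\epsilon$, so $\mathbb Et^3\ge cm-C\sqrt\epsilon\,m\ge cm/2$. The third cumulant of $t$ differs from $\mathbb Et^3$ by at most $Cm^{3/2}$. Thus the empirical third cumulant of $u^Tx$ has the sign of $u_i$. Correct the sign and divide by $\sqrt{2C_2}$. ∎

### D. Proof of Lemma 4

Here $N\le1/(\delta m_0)$. Let $\mathcal S=\operatorname{conv}\{0,e_1,\dots,e_N\}$. Let $\mathcal P_h$ be the set of laws on $\mathcal S$ that give mass at least $\delta m_0/2$ to each set $\{s_i\ge1-1/h\}$.

We claim that there is an integer $h$ with the following property. Suppose that $s,s'$ have laws in $\mathcal P_h$, and that the cumulants of $Qs'$ and $s$ of orders $1,3,4,\dots,h$ agree entrywise within $1/h$. Then the matrix $Q$ is within $1/10$ of a permutation matrix in spectral norm.

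Otherwise, take counterexamples with $h\to\infty$. Along a subsequence, $N$ is constant and both laws converge weakly. Both limits have atoms at every $e_i$.

Suppose that $\|Q\|$ is unbounded. Along a further subsequence, $\|Q\|\to\infty$ and $Q/\|Q\|\to Q_0\ne0$. In the limit, all cumulants of $Q_0s'$ other than the second vanish. It is then a bounded centered Gaussian vector, hence zero. The atoms force $Q_0=0$, a contradiction.

We may therefore assume $Q\to Q_0$. The logarithms of the limiting Laplace transforms of $Q_0s'$ and $s$ differ by a quadratic form, first near zero and then everywhere by analyticity. Both grow at most linearly, so the form vanishes and the laws coincide. Taking convex hulls of the supports together with $0$ gives $Q_0\mathcal S=\mathcal S$. Thus $Q_0$ is a permutation matrix, again a contradiction. This proves the claim.

Now whiten the data by $\langle xx^T\rangle$. By Lemma 1, the resulting mixing matrix and its inverse have norms at most $B^C$. By Carathéodory's theorem, a law with boundedly many atoms reproduces the moments of $s$ up to order $h$ and the probabilities of the $\mathcal D_i$.

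Enumerate the matrices $A'$ of norm at most $B^C$ and the laws in $\mathcal P_h$ with that many atoms, using a sufficiently fine grid of inverse polynomial mesh. There are boundedly many parameters, so there are polynomially many candidates. Accept one whose cumulants of orders $1,3,\dots,h$ match the empirical ones within $B^{-C'}$.

If $\eta\le1/(2h)$, a rounded version of the true model is accepted. If $C'$ is large, the claim applies to every accepted candidate after returning to source coordinates. There, the rows of $A'^{-1}$ are within $1/9$ of distinct unit vectors. Half of each row is a selector. ∎

### E. Proof of Lemma 5

Put $\Xi=(3\sigma\sqrt{k_*})^{k_*+1}\le L^{1/100}$. For $j\le k_*$, the variances of $\langle y^j\rangle$ and of the entries of $\langle xy^j\rangle$ are $O(\Xi^2/L)$. Except with probability $O(L^{-1/4}/N)$,
$$\text{all these averages are within }L^{-1/3}\text{ of their means.} \tag{15}$$

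On polynomials of degree at most $k_*$, the operator $G_\tau$ with $|\tau|\le\sigma^2$ increases the $\ell_1$ norm of the coefficients by a factor at most $\Xi$. The test polynomials below have degree at most $k_*$ and coefficient norm at most $C^{k_*}\le\Xi$. All errors arising from (8) and (15) are therefore $O(\Xi^2L^{-1/3})=O(L^{-1/4})$, which is negligible compared with $m$.

By (7), $(t,\theta)$ is admissible with room for rounding. Rounding to the grids changes the moments in (8) by $O(k_*^2\Xi/L)$. Hence a solution exists.

Compare any solution with the true triple. The conclusion is symmetric, so name the two triples $(Z_1,\theta_1,\gamma_1)$ and $(Z_2,\theta_2,\gamma_2)$, with $h^2:=\gamma_2-\gamma_1\ge0$ and $h\ge0$. Put $Y=Z_2+hg$. Applying $G_{-\gamma_1}$ shows that each test polynomial has the same expectation at $Z_1$ and at $Y$, up to a negligible error. Testing $z^2$ gives $h^2\le\mathbb EY^2\le3m$.

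Let $\phi_j(z)=T_d(1+z-\theta_j)^2$ and $F_j(z)=z^2\phi_j(z)$. Since $0\le\phi_1(Z_1)\le1$,
$$\mathbb EF_1(Y)\le3m,\qquad\mathbb E[Y^2\phi_1(Y)^2]\le3m. \tag{16}$$
Shifting $g$ and applying Cauchy–Schwarz gives
$$\mathbb EF_1(Y+h)=\mathbb E[F_1(Y)e^{g-1/2}]\le(3m)^{1/2}\big(e\,\mathbb E(Y+2h)^2\big)^{1/2}\le16m .$$
If $h\ge d^{-2}$, admissibility and the inequality $T_d(1+r)\ge1+d^2r$ give
$$\mathbb EF_1(Z_1+h)\ge cm(d^2h)^2 .$$
The two expectations agree up to a negligible error. Hence $h\le Cd^{-2}$.

If $\theta_2-\theta_1\ge d^{-2}$, the event $\{Z_2\ge\theta_2-d^{-2},\ g\ge0\}$ gives $\mathbb EF_1(Y)\ge cm\,d^4(\theta_2-\theta_1)^2$. By (16), $\theta_2-\theta_1\le Cd^{-2}$.

If $\theta_1-\theta_2\ge d^{-2}$, then $\mathbb EF_2(Z_1)\ge cm\,d^4(\theta_1-\theta_2)^2$, while $\mathbb EF_2(Y)\le Cm$ by (4). Hence $\theta_1-\theta_2\le Cd^{-2}$. ∎

### F. Proof of Lemma 6

Work on the event (15). Put $\tau=\gamma-\hat\gamma\in[0,2\Delta]$ and $Y=t+\sqrt\tau g$. In the expectations below, $\hat\gamma$, $\hat\theta$ and $\chi$ are held fixed. This is legitimate because (15) controls all polynomials of degree at most $k_*$ at once. Choose $c_1\le1$ so that
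$$\sqrt\tau\le\frac1{4a^2},\qquad 0\le\hat\theta-t\le\frac1{4a^2}\ \text{ on }\mathcal D_i .$$

Substituting $r=2\sin^2\varphi$ gives $q_n(r)=\sin^2(n\varphi)/(n^2\sin^2\varphi)$. Thus $0\le q_n(r)\le\min(1,2/(n^2r))$ on $[0,2]$, and $q_n\ge4/\pi^2$ on $[0,n^{-2}]$. Integration shows that, on $[\hat\theta-2,\hat\theta]$,
$$0\le\frac{\psi_n'(z)}{z^2}\le1,\qquad\frac{|\psi_n(z)|}{z^2}\le\frac4{n^2},\qquad\frac{(\hat\theta-z)|\psi_n(z)|}{z^2}\le\frac C{n^4}.$$
Without the absolute values, these three expressions are polynomials of degree at most $2n$. Apply (4) to them for $n\in\{a,b\}$, and use $\theta-t\le|\hat\theta-Y|+\sqrt\tau|g|$. This gives
$$\mathbb E\psi_n'(Y)\le Cm,\qquad\mathbb E|\psi_n(Y)|\le\frac{Cm}{n^2},\qquad\mathbb E\big[(|\hat\theta-Y|+\theta-t)|\psi_n(Y)|\big]\le\frac{Cm}{n^4}. \tag{17}$$

The event $\mathcal D_i\cap\{-1\le g\le0\}$ has probability at least $\delta m/3$. On it, $0\le\hat\theta-Y\le1/(2n^2)$, so $\psi_n'(Y)\ge c$ and $\psi_n(Y)\ge c/n^2$. Moreover, $\psi_n'\ge0$ everywhere, and $\psi_n(Y)<0$ only if $Y<0$, in which case $\hat\theta-Y\ge c_0$. Therefore
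$$\mathbb E\psi_n'(Y)\ge cm,\qquad\mathbb E\psi_n(Y)\ge\frac{cm}{n^2}-\frac{Cm}{n^4}. \tag{18}$$

The constants in (17) and (18) do not depend on $c_2$. By (5) and (15), $\langle p_n'(y)\rangle=\mathbb E\psi_n'(Y)+O(L^{-1/4})$, so $0\le\chi\le C$. Put $F=\psi_b-\chi\psi_a$. For small $c_2$ and large $d$,
$$\mathbb EF(Y)\ge\frac{cm}{b^2}-\frac{Cm}{b^4}-\frac{Cm}{a^2}\ge\frac{cm}{2b^2}.$$
By (7) and (17), $\|\mathbb E[(s-e_i)F(Y)]\|_1\le Cm/b^4$.

Finally, $\langle p'(y)\rangle=0$ by construction, so $\mathbb EF'(Y)=O(L^{-1/4})$. Also $\|\Gamma u\|_1\le\sqrt N\sigma^2$. By (5) and (15), the numerator and denominator of $\hat v_i$ differ from $\mathbb E[sF(Y)]$ and $\mathbb EF(Y)$, in $\ell_1$, by at most $CN\sigma^2L^{-1/4}\le m/b^4$. Hence $\|\hat v_i-e_i\|_1\le C/b^2\le C/d^2$. ∎

### G. Proof of Theorem 2

Let $n=\lceil22\log L/\log(\sigma\log L)\rceil$, $\alpha=(1-\delta)/40$ and $\epsilon=\alpha/(2n^2)\ge c\rho$.

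*Two laws with equal moments.* For a polynomial $p$ of degree at most $n$, Markov's inequality gives
$$\max_{[0,1]}|p|\le2\max_{[\epsilon,1]}|p|,\qquad|p(\epsilon)-p(0)|\le2\alpha\max_{[\epsilon,1]}|p| .$$
By the Hahn–Banach and Riesz theorems, $p(\epsilon)-p(0)=\int p\,d(\mu_+-\mu_-)$ for positive measures $\mu_\pm$ on $[\epsilon,1]$ with equal masses, each at most $\alpha$.

Let $\nu_0$ be the normalized sum of $\mu_+$ and a unit mass at $0$. Let $\nu_1$ be the normalized sum of $\mu_-$ and a unit mass at $\epsilon$. Their first $n$ moments agree, and each gives mass at least $1-\alpha$ to its distinguished point.

*Two random instances.* Let $A_0=I$, and obtain $A_1$ from $I$ by replacing the first column with $(1-\epsilon)e_1+\epsilon e_2$. Both satisfy (A4) with $\Sigma=\sigma^2I/4$.

Under hypothesis $j\in\{0,1\}$, the first $\lfloor mL\rfloor$ noiseless observations are $(1-t)e_1+te_2$, with independent $t\sim\nu_j$. For each $i\ge2$, a further $\lceil\delta mL\rceil$ of them equal $e_i$. The rest are zero. This is possible because $Nm\le1$.

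The corresponding sources satisfy (A1). With probability at least $0.9$, at most $(1-\delta)mL/4$ draws miss the distinguished point, and then (A2) holds with $\eta=0$.

*The hypotheses are indistinguishable.* The two laws of a noisy sample differ only along $e_2-e_1$. Expanding their densities in Hermite polynomials bounds their squared total variation distance by
$$\sum_{j>n}\frac{(8/\sigma^2)^j}{j!}\le\sum_{j>n}\Big(\frac{8e}{\sigma^2n}\Big)^j\le(\sigma\log L)^{-n/2}\le L^{-11}.$$
Here we used $8e/(\sigma^2n)\le(\sigma\log L)^{-1/2}\le1/2$. The laws of the full records are therefore within $L^{-4}$ in total variation.

The first column of $A_1$ is at $\ell_1$ distance at least $2\epsilon$ from every $e_i$, and $\|A_1\|_1=1$. Hence no matrix has crosstalk at most $\epsilon/2$ for both $A_0$ and $A_1$. Under one of the hypotheses, the estimator has crosstalk above $\epsilon/2$ with probability at least $0.49$. After discarding the draws that violate (A2), some deterministic instance has this probability at least $1/3$.

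If $\eta>0$, repeat the construction with $\epsilon=\eta$ and $t\equiv\eta$ under both hypotheses. Both instances satisfy (A1)–(A4), and their observations have the same law. This gives the lower bound $\eta/2$. The larger of the two bounds proves the theorem. ∎

## REFERENCES

[1] T.-H. Chan, W.-K. Ma, C.-Y. Chi, and Y. Wang, "A convex analysis framework for blind separation of non-negative sources," *IEEE Trans. Signal Process.*, vol. 56, no. 10, 2008.

[2] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[3] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, no. 4, 2014.

[4] C. Bhattacharyya and R. Kannan, "Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing," in *Proc. SODA*, 2020.

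[5] J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang, "Improved algorithm and bounds for successive projection," in *Proc. ICLR*, 2024.

[6] S. Arora, R. Ge, A. Moitra, and S. Sachdeva, "Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders," in *Proc. NIPS*, 2012.

[7] M. Belkin, L. Rademacher, and J. Voss, "Blind signal separation in the presence of Gaussian noise," in *Proc. COLT*, 2013.

[8] S. A. H. Saberi, A. Najafi, A. Motahari, and B. H. Khalaj, "Fundamental limits of learning high-dimensional simplices in noisy regimes," arXiv:2506.10101, 2025.

[9] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, no. 1, 2021.

[10] "Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates," arXiv:2612.13478, 2026.

[11] B. G. Lindsay, "Moment matrices: Applications in mixtures," *Ann. Statist.*, vol. 17, no. 2, 1989.

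[12] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, no. 4, 2020.

[13] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Math. 732. Springer, 1979.

[14] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, "Towards a theory of non-commutative optimization: Geodesic first and second order methods for moment maps and polytopes," in *Proc. FOCS*, 2019.

[15] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[16] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *Proc. COLT*, 2017.

[17] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
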